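\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KS}{\mathrm{KS}}

\begin{document}

\title{Optimal sample sizes for testing stationarity from discrete left-truncated data with unobserved heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic question about left-truncated data is whether subjects were originated at a constant rate. Standard tests of this stationarity hypothesis assume that lifetime and entry age are independent, which can fail when the population mixes unlabeled classes. The sample size needed without that assumption is determined for discrete data with $m$ entry ages and at most $r$ classes, within each of which independence holds. It is assumed that class differences remain visible among early entrants and long survivors, two groups that escape truncation; that cell probabilities of long survivors are $O(m^{-2})$; and that the relevant time windows have lengths of order $m$. For fixed $r$ and small $\varepsilon$, a sample of order $m^{1-1/(4r-2)}/\varepsilon^2$ is proved necessary and sufficient to detect a departure from stationarity of size $\varepsilon$ in total variation. In Kolmogorov distance, the order is $m^{1-1/(2r-1)}/\varepsilon^2$. The bounds match without logarithmic factors and require no separation between the classes. Under the visibility conditions, a linear programming test is also shown to keep its level at every sample size and for any number of classes.

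\bigskip
\noindent\textbf{\textit{Keywords:}} dependent truncation, incidence rate, latent classes, minimax testing, uniformity testing
\end{abstract}

\section{Introduction}
\label{sec:intro}

An investor in a consumer lease securitization sees only the leases that were still active when the trust was formed, and may wish to know whether the issuer wrote leases at a steady pace. An epidemiologist with a prevalent cohort asks the same of disease incidence. The hypothesis is called stationarity, and it states that the left-truncation variable is uniform. \citet{lautier} develop the discrete-time theory of left-truncation, derive a chi-square test of stationarity, and apply it to automobile leases. Their test assumes that the lifetime of a lease is independent of its origination date. A pool, however, blends customer types that the investor cannot label. If the types differ in lifetime and their shares change over time, independence fails. The test can then reject a true hypothesis with probability tending to one.

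To fix notation, let $Y\in\{1,\dots,m\}$ be the entry age and $X\in\{a,\dots,\omega\}$ the lifetime, where the minimum lifetime $a$ is known and $a<m\le\omega$. We observe $n$ independent pairs from the distribution of $(X,Y)$ given $Y\le X$. Two groups are never truncated: the \emph{early entrants}, with $Y\le a$, and the \emph{long survivors}, with $X\ge m$. We suppose that the population consists of at most $r$ classes, with $X$ and $Y$ independent within each. The class weights and distributions are unknown. The null hypothesis is that $Y$ is uniform in the whole population.

Earlier methods for checking stationarity work under independence, the case $r=1$ \citep[e.g.,][]{wang91,addona,asgharian,mandel}. Work on dependent truncation typically introduces a parametric copula, covariates, or proxy variables \citep{chaieb,wyx24,wyx25}. Without truncation, testing uniformity in total variation takes on the order of $\sqrt m/\varepsilon^2$ observations \citep{paninski,valiant}. To our knowledge, the cost of testing stationarity in a heterogeneous truncated population has not been determined. Appendix~\ref{sec:lit} reviews related work and the sources of our techniques.

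Our main result determines this cost for every fixed $r$. We assume that class differences remain visible in the two untruncated groups, that cell probabilities of long survivors are $O(m^{-2})$, and that the time windows have comparable lengths. Precise conditions are in Section~\ref{sec:prelim} and Theorem~\ref{thm:lower}. For small $\varepsilon$, the optimal sample sizes against alternatives at distance $\varepsilon$ are then
\begin{equation}
\label{eq:main}
n_{\TV}\asymp\frac{m^{1-1/(4r-2)}}{\varepsilon^2}
\qquad\text{and}\qquad
n_{\KS}\asymp\frac{m^{1-1/(2r-1)}}{\varepsilon^2}
\end{equation}
in total variation and Kolmogorov distance, respectively. For $r=1$, these are the classical orders $\sqrt m/\varepsilon^2$ and $1/\varepsilon^2$. One additional class raises them to $m^{5/6}/\varepsilon^2$ and $m^{2/3}/\varepsilon^2$. In particular, the Kolmogorov problem ceases to be free of the time grid as soon as independence is dropped. Nevertheless, for fixed $r$ and $\varepsilon$ and large $m$, stationarity can be tested with fewer observations than there are entry ages.

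Section~\ref{sec:est} defines the model, gives a simple test valid for any number of classes, and constructs our estimators. Section~\ref{sec:res} states the upper and lower bounds behind \eqref{eq:main}. Section~\ref{sec:ex} gives a numerical illustration, and Section~\ref{sec:disc} a discussion. Appendix~\ref{sec:proofs} contains the proofs.

\section{Estimation}
\label{sec:est}

We first state the conditions on the joint distribution and express stationarity through observable quantities. We then estimate regularized versions of those quantities.

\subsection{Preliminaries}
\label{sec:prelim}

Let $h(u,v)=\Pr(X=u,Y=v)$, viewed as a matrix with rows indexed by $u$. Its marginals are $f$ and $g$, the distribution function of $Y$ is $G$, and $g_0$ is the uniform mass function on $\{1,\dots,m\}$. The observations have mass function $h_*=h/\alpha$ on the trapezoid $v\le u$, where $\alpha=\Pr(Y\le X)$. Put
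\[
E=\{1,\dots,a\},\qquad L=\{m,\dots,\omega\},\qquad b=\omega-m+1.
\]
Fix $K>1$, and assume throughout that $a\ge m/K$ and $b\le Km$. Our conditions are as follows.
\begin{itemize}
\item[(C1)] Every $w$ in the column space of $h$ satisfies $\|w\|_1\le K\sum_{u\in L}|w(u)|$.
\item[(C2)] Every $w$ in the row space of $h$ satisfies $\|w\|_1\le K\sum_{v\in E}|w(v)|$.
\item[(C3)] $h(u,v)\le K/m^2$ for all $u\in L$ and all $v$.
\end{itemize}
Let $\mathcal K_r$ be the set of $h$ of rank at most $r$ that satisfy (C1)--(C3). A mixture of $r$ classes has rank at most $r$.

For a mixture, (C1) holds if every linear combination of the class lifetime distributions has a fraction $1/K$ of its total variation on $L$. Condition (C2) is the analog for entry ages. Both are free of scale, so classes may be arbitrarily rare or arbitrarily alike. Some restriction is unavoidable, because adding mass to an unobserved cell changes $G$ without changing $h_*$. For $r=1$, the two conditions read $\Pr(X\ge m)\ge1/K$ and $G(a)\ge1/K$.

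Let $p$ be the mass function of $(X,Y)$ given $X\in L$, with $Y$-marginal $g_L$, and put $\kappa=g_L(E)$. Let $g_E$ be the distribution of $Y$ given $Y\in E$, and $f_E$ that of $X$ given $(X,Y)\in L\times E$. All of these are unchanged by truncation. Applying (C1) to $f$ and (C2) to $g$ and $g_L$ gives
\begin{equation}
\label{eq:masses}
\Pr(X\in L)\ge1/K,\qquad g(E)\ge1/K,\qquad\kappa\ge1/K.
\end{equation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $e_u$ for a standard basis vector, and $\one_{\le y}$ for the indicator vector of $\{1,\dots,y\}$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $r$ and $K$.

\subsection{Recovery}

Under (C1), the long survivors can be reweighted to reproduce the entry distribution of the whole population. Stationarity therefore places $g_0$ in the row space of $p$. It also makes $g_E$ uniform. The following elementary lemma shows that these two consequences characterize it. Define
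\[
\delta_1=\min_q\|g_0-p^\top q\|_1,\qquad\delta_2=\|g_E-a^{-1}\one\|_1.
\]

\begin{Lemma}[Recovery]
\label{lem:rec}
Assume \textup{(C1)} and \textup{(C2)}. There are vectors $q^\circ$ on $L$ and $\psi_y$ on $E$, with entries bounded by $K$ in absolute value, such that $g=p^\top q^\circ$ and $p\psi_y=p\one_{\le y}$ for each $y$, where $\psi_y$ is extended by zero. If $g=g_0$, then $\delta_1=\delta_2=0$. In general,
\[
\|g-g_0\|_1\le4K(\delta_1+\delta_2).
\]
\end{Lemma}

This yields a test computed by one linear program. Let $n_L$ and $n_E$ count the long survivors and early entrants in the sample, and let $\hat p$ and $\hat g_E$ be the empirical versions of $p$ and $g_E$. For $0<\gamma<1/2$, put $t(d,N)=\{2(d\log2+\log(2/\gamma))/N\}^{1/2}$, with $t(d,0)=\infty$.

\begin{theorem}
\label{thm:lp}
Reject stationarity if
\[
\|\hat g_E-a^{-1}\one\|_1>t(a,n_E)
\quad\text{or}\quad
\min_{\|q\|_\infty\le K}\|g_0-\hat p^\top q\|_1>K\,t(b+m,n_L).
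\]
Over all $h$ of any rank that satisfy \textup{(C1)} and \textup{(C2)}, this test has size at most $\gamma$ for every $n$. Its power is at least $1-2\gamma$ whenever $\|g-g_0\|_1\ge2\varepsilon$ and $n\ge Cm/\varepsilon^2$, where $C$ depends only on $K$ and $\gamma$.
\end{theorem}

\subsection{Estimators}
\label{sec:estimators}

Now let $h\in\mathcal K_r$. We remove the part of $p$ that independence would explain by setting
\[
\Gamma=p-f_Eg_L^\top,\qquad z=\frac{\kappa}{g(E)}\,g-g_L,\qquad z_0=\frac\kappa a\,\one-g_L.
\]
The kernel of $\Gamma$ contains that of $p$ and also the indicator of $E$, which $p$ does not annihilate. Hence $\Gamma$ has rank at most $r-1$. With $q=\kappa q^\circ/g(E)$, we have $f_E^\top q=1$, and so
\begin{equation}
\label{eq:z}
z=\Gamma^\top q,\qquad |q|/\sqrt m\le K_1:=K^3.
\end{equation}
Under stationarity, $z=z_0$. Let $\Gamma_E$ and $z_E$ be the restrictions of $\Gamma$ and $z$ to entry ages in $E$.

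A \emph{quadruple} $(X,Y,X',Y')$ consists of independent draws $(X,Y)\sim p$, $X'\sim f_E$, and $Y'\sim g_E$. We obtain quadruples by splitting the sample in three and retaining the observations with $X\in L$, with $(X,Y)\in L\times E$, and with $Y\in E$, respectively. By \eqref{eq:masses}, a sample of size $CN$ provides $8r+4$ independent blocks of $N$ quadruples with probability at least $0.99$. Block averages give unbiased estimators of
\begin{equation}
\label{eq:unb}
\begin{aligned}
\Gamma&=\E[(e_X-e_{X'})e_Y^\top],&
z_0&=\E[a^{-1}\one_{Y\in E}\one-e_Y],\\
\Gamma\one_{\le y}&=\E[\one_{Y\le y}(e_X-e_{X'})],&
z_E&=\E[\one_{Y\in E}(e_{Y'}-e_Y)].
\end{aligned}
\end{equation}

We use one pair of matrices for each distance:
\begin{align*}
\text{design TV:}&\quad A=m\Gamma,&&B=\sqrt m\begin{pmatrix}0\\z_0\end{pmatrix},\\
\text{design KS:}&\quad A=m\Gamma_E,&&B=B(y)=\sqrt m\begin{pmatrix}0&\Gamma\one_{\le y}\\z_E&0\end{pmatrix}.
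\end{align*}
In both, boldface denotes the symmetric matrix $\bA=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$, and the object of interest is
\[
M(\lambda)=B^\top(\bA+\ii\lambda)^{-1}B,\qquad\lambda>0,\quad\ii=\sqrt{-1}.
\]
In design TV,
\begin{equation}
\label{eq:J}
M(\lambda)=-\ii\lambda J(\lambda),\qquad
J(\lambda)=m\,z_0^\top(A^\top A+\lambda^2)^{-1}z_0=|(\bA+\ii\lambda)^{-1}B|^2.
\end{equation}
In design KS, Lemma~\ref{lem:rec} and \eqref{eq:z} give, with $\theta(y)=z^\top\one_{\le y}$,
\begin{equation}
\label{eq:V}
B=\bA V,\quad V=\frac1{\sqrt m}\begin{pmatrix}q&0\\0&\psi_y\end{pmatrix},\quad\|V\|\le K_1,\quad
V^\top\bA V=\theta(y)\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{equation}

Put $\rho=\sqrt{m/N}$. We begin with a pilot estimate of $A$ that has error of order $\rho$.

\begin{Lemma}[Pilot Estimator]
\label{lem:pilot}
There are a constant $T=T(r,K)$ and an estimator $A_0$ of rank at most $r$, based on one block, such that $\|A-A_0\|\le T\rho$ with probability at least $0.99$.
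\end{Lemma}

For $\lambda\in\{\rho,2\rho,\dots,4r\rho\}$ and $0\le j\le8r+1$, put $R=(\bA_0+\ii\lambda)^{-1}$, $D=\bA-\bA_0$, and
\[
W_j=B^\top R(DR)^jB,\qquad
\hat W_j=\hat B_1^\top R\hat D_1R\cdots\hat D_jR\hat B_2.
\]
Here $\hat D_l=\hat\bA_l-\bA_0$, and each factor with a hat uses its own block. Maxima in the next two lemmas run over these $j$ and $\lambda$ and, in design KS, over $y$.

\begin{Lemma}[Stochastic Error]
\label{lem:var}
Given a pilot with $\|A-A_0\|\le T\rho$, with conditional probability at least $0.99$,
\[
\max\|\hat W_j-W_j\|\le
\begin{cases}C\{1+J(\rho)\}/\sqrt N&\text{in design TV},\\ C/\sqrt N&\text{in design KS}.\end{cases}
\]
\end{Lemma}

\begin{Lemma}[Matching]
\label{lem:match}
Let $(A',B')$ be a second pair of the same dimensions, with corresponding quantities $M'$ and $W_j'$. Suppose that $A$ and $A'$ have rank at most $r$ and lie within $T\rho$ of $A_0$. Then
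\[
\max\|M(\lambda)-M'(\lambda)\|\le C\max\|W_j-W_j'\|.
\]
\end{Lemma}

Thus a number of statistics that depends only on $r$ determines $M(\lambda)$ on the grid at the parametric rate, although the pilot is less accurate by a factor $\sqrt m$.

\section{Sample Size Results}
\label{sec:res}

Define $d_{\TV}=\frac12\|g-g_0\|_1$ and $d_{\KS}=\max_y|G(y)-y/m|$. Let $n_{\TV}$ be the least $n$ for which some test rejects with probability at most $0.1$ at every stationary $h\in\mathcal K_r$, and with probability at least $0.9$ at every $h\in\mathcal K_r$ with $d_{\TV}\ge\varepsilon$. Define $n_{\KS}$ in the same way. Tests may be randomized and may depend on $r$, $K$, and $\varepsilon$.

\subsection{Upper Bounds}

\begin{theorem}[Total Variation]
\label{thm:tv}
For all $r\ge1$ and $0<\varepsilon\le1$,
\[
n_{\TV}\le C\,m^{1-1/(4r-2)}/\varepsilon^2.
\]
\end{theorem}

\begin{theorem}[Kolmogorov Distance]
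\label{thm:ks}
For all $r\ge1$ and $0<\varepsilon\le1$,
\[
n_{\KS}\le C\,m^{1-1/(2r-1)}/\varepsilon^2.
\]
\end{theorem}

\begin{proof}[Proof Outline]
Stationarity concerns the behavior of $M(\lambda)$ as $\lambda\to0$, while Section~\ref{sec:estimators} reaches only $\lambda\ge\rho$. The gap can be crossed because $M$ is rational with few poles. In design TV, $J$ is bounded under stationarity and grows like $\lambda^{-2}$ when $\delta_1>0$. The difference of two such functions has at most $2r-1$ poles in $\lambda^2$, so extrapolation multiplies errors by at most $C(\rho/\lambda)^{4r-2}$. In design KS, we extrapolate the determinant of the $2\times2$ matrix $M-M'$. It has at most $4r-4$ poles, as each entry does, but it is quadratic in the error. Taking a square root halves the exponent.
\end{proof}

Condition (C3) excludes large atoms, such as those at a contractual maturity. They can be allowed at a small additional cost.

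\begin{corollary}
\label{cor:atoms}
If \textup{(C3)} is replaced by $h(u,v)\le Kf(u)/m$ for $u\in L$, then both upper bounds hold after adding $Cm\log m$.
\end{corollary}

\subsection{Lower Bounds}

\begin{theorem}
\label{thm:lower}
Let $r\ge1$, $K\ge12$, $m\ge6r$, and $\min(a,m-a,b)\ge m/3$. There are $c,\varepsilon_0>0$, depending only on $r$, such that for $0<\varepsilon\le\varepsilon_0$,
\[
n_{\TV}\ge c\,m^{1-1/(4r-2)}/\varepsilon^2,\qquad
n_{\KS}\ge c\,m^{1-1/(2r-1)}/\varepsilon^2.
\]
These bounds hold even if $\mathcal K_r$ is restricted to mixtures of $r$ product distributions. Under the stated conditions, both relations in \eqref{eq:main} therefore hold, with constants depending only on $r$ and $K$.
\end{theorem}

\begin{proof}[Proof Outline]
We attach random signs to entry ages and lifetimes and arrange them in $2r-1$ layers. Only the first layer is anchored to a known sign. Each observation is at best a noisy report on the product of two signs in adjacent layers. The departure from stationarity sits in the last layer. To learn its direction, information must travel along a path of $2r-1$ observations. To detect a departure whose signs are themselves random, it must travel out and back, which takes $4r-2$.
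\end{proof}

\begin{remark}
Both exponents tend to one as $r\to\infty$. Hence the power of $m$ in Theorem~\ref{thm:lp} cannot be lowered when the number of classes is unrestricted.
\end{remark}

\section{Numerical Illustration}
\label{sec:ex}

Take $a=2$, $m=3$, and $\omega=4$. One class has lifetime probabilities $(2/3,1/3,0)$ and entry probabilities $(0,1/3,2/3)$. A second class of equal weight has both vectors reversed. Then
\[
h=\frac19\begin{pmatrix}0&1&2\\1&1&1\\2&1&0\end{pmatrix},
\]
and only the upper right cell is unobserved. The entry distribution is exactly uniform, and $h\in\mathcal K_2$ with $K=3$. The estimated reverse hazard at age three nevertheless converges to $1/6$ rather than $1/3$. The statistic $\mathbb Q_U$ of \citet{lautier}, used outside its independence assumption, satisfies $\mathbb Q_U/n\to3/56$. In contrast, $g_0=p^\top(2,0)^\top$, and the test of Theorem~\ref{thm:lp} keeps its level. Table~\ref{tab:exp} lists the cost of such protection as $m$ grows.

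\begin{table}[ht]
\centering
\caption{The exponent of $m$ in the optimal sample size \eqref{eq:main}.}
\label{tab:exp}
\begin{tabular}{lcccc}
\toprule
Number of classes&1&2&3&4\\
\midrule
Total variation&$1/2$&$5/6$&$9/10$&$13/14$\\
Kolmogorov distance&$0$&$2/3$&$4/5$&$6/7$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:disc}

Under our conditions, stationarity remains testable without independence, and each additional class raises the required sample size by a definite power of $m$. The hypothesis tested is constant total origination. When $r\ge2$, it does not by itself justify length-biased estimators, which also use independence.

The results have limits. The minimum lifetime must be a fixed fraction of the entry window, as with a lock-out period, and (C1) and (C2) restrict cells that are never observed. The constants have not been optimized. The tests of Theorems~\ref{thm:tv} and~\ref{thm:ks} search over low-rank matrices, and we do not claim that they run in polynomial time. Fast optimal tests, sharp bounds for windows of very unequal lengths or for $r$ growing with $m$, and right-censoring are left open.

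\appendix
\section{Literature Review}
\label{sec:lit}

\citet{woodroofe} gives the classical identification and limit theory under independent truncation. \citet{wang91} and \citet{asgharian} check stationarity informally, \citet{addona} and \citet{mandel} give tests in continuous time, and \citet{lautier} treat a fixed discrete support. For dependent truncation, \citet{chaieb} use a parametric copula, \citet{wyx24} use measured covariates, and \citet{wyx25} allow latent factors for which proxies are measured. These three papers concern estimation of the lifetime distribution.

The linear algebra behind Lemma~\ref{lem:rec} is not new. Recovery of a low-rank matrix from a triangular or L-shaped part is studied by \citet{kaashoek} and \citet{cai}, and the weights $q^\circ$ and $\psi_y$ play the role of the bridge functions of \citet{miao}. \citet{zhu} and \citet{chernozhukov} show that weak factors limit inference in other low-rank models.

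Unbiased estimation of matrix polynomials by products along paths is used by \citet{kong} to estimate explained variance from sublinear samples. Higher-order expansion about a pilot follows \citet{robins}. The pilot is a net estimator in the style of \citet{birge}. The number $4r-2$ also appears in the rate $n^{-1/(4r-2)}$ for estimating a mixing distribution with $r$ atoms \citep{heinrich,wuyang}, and our extrapolation step is a relative of the moment comparison of \citet{wuyang}. Here it governs the dependence on $m$, while the dependence on $\varepsilon$ stays parametric. Lemma~\ref{lem:perc} below is the information-percolation bound of \citet{abbe} and \citet{polyanskiy}. The paired perturbations in the lower bound extend those of \citet{paninski}.

\section{Complete Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:rec}}

\begin{proof}
By (C1), the map $w|_L\mapsto\sum_uw(u)$ is well defined on restrictions of the column space and has norm at most $K$ in $\ell^1(L)$. The Hahn--Banach theorem gives $\phi$ with $\|\phi\|_\infty\le K$ and $g(v)=\sum_{u\in L}\phi(u)h(u,v)$. Take $q^\circ=\Pr(X\in L)\phi$. The same argument with (C2) and the map $w|_E\mapsto w^\top\one_{\le y}$ gives $\psi_y$. It follows that $\delta_1=\delta_2=0$ when $g=g_0$.

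For the inequality, let $w=p^\top q$ attain $\delta_1$, and put $s=g_0(E)/g(E)$. Since $w-sg$ lies in the row space of $h$, (C2) gives $\|w-sg\|_1\le K(\delta_1+\delta_2)$. Thus $\|g_0-sg\|_1\le2K(\delta_1+\delta_2)$. Finally, $\|g-sg\|_1=|1-s|\le\|g_0-sg\|_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lp}}

\begin{proof}
The quantity $\sup_{\|q\|_\infty\le1}\|(\hat p-p)^\top q\|_1$ is a maximum of $2^{b+m}$ centered averages of variables with values $\pm1$. Given $n_L$, Hoeffding's inequality shows that it exceeds $t(b+m,n_L)$ with probability at most $\gamma/2$. Likewise, $\|\hat g_E-g_E\|_1>t(a,n_E)$ with probability at most $\gamma/2$. Outside these events, a stationary $h$ is accepted, by taking $q=q^\circ$. Also outside them, acceptance implies $\delta_1\le2Kt(b+m,n_L)$ and $\delta_2\le2t(a,n_E)$. By \eqref{eq:masses}, $\min(n_L,n_E)\ge n/(2K)$ with probability at least $1-\gamma$ once $n\ge C$. Lemma~\ref{lem:rec} then gives the power.
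\end{proof}

\subsection{Proof of Lemma~\ref{lem:pilot}}

By (C1), (C3), and \eqref{eq:masses}, the entries of $p$ are at most $C/m^2$, and those of $f_E$, $g_E$, and both marginals of $p$ are at most $C/m$. Hence, for any complex $b\times m$ matrix $Q$ with Frobenius norm $\|Q\|_F$,
\begin{equation}
\label{eq:second}
\E\big|m\{Q(X,Y)-Q(X',Y)\}\big|^2\le C\|Q\|_F^2.
\end{equation}

\begin{proof}
It suffices to treat $A=m\Gamma$, since for design KS we may delete columns. For a suitable $C$, the matrix $A$ belongs to the set of matrices of rank at most $r$ with entries bounded by $C/m$. Let $\mathcal N$ be a maximal $\rho$-separated subset of this set in Frobenius norm, and let $A_0\in\mathcal N$ be nearest to the block average $\hat A$.

Fix $A_1\in\mathcal N$ within $\rho$ of $A$. If $Q\in\mathcal N$ is selected and $d=\|Q-A_1\|_F\ge4\rho$, then
\[
2\langle Q-A_1,\hat A-A\rangle\ge\|Q-A\|_F^2-\|A_1-A\|_F^2\ge d^2/2.
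\]
The left side is a centered average of $N$ terms bounded by $C$, with variance at most $Cd^2$ by \eqref{eq:second}. By Bernstein's inequality, this event has probability at most $\exp(-cNd^2)$.

For $s\ge1$, a difference $Q-A_1$ of Frobenius norm at most $s\rho$ can be written as $Q_1Q_2^\top$, where each factor has $2r$ columns, $\|Q_1\|_F\le\sqrt{2r}$, and $\|Q_2\|_F\le s\rho$. Covering these two Euclidean balls shows that at most $(Cs)^{Cm}$ points of $\mathcal N$ lie within $s\rho$ of $A_1$. Since $N\rho^2=m$, for an integer $T\ge5$,
\[
\Pr(\|A_0-A\|_F>T\rho)\le\sum_{s\ge T-1}\{C(s+1)\}^{Cm}e^{-cms^2}.
\]
This is at most $0.01$ for large $T$, uniformly in $m$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:var}}

\begin{proof}
Condition on the pilot, and fix $j$ and $\lambda$. The matrices $R$, $D$, and $\hat D_l$ equal their transposes, $\|R\|\le1/\rho$, and $\|D\|\le T\rho$. By \eqref{eq:second}, for complex vectors $x,x'$,
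\begin{equation}
\label{eq:weak}
\E|x^\top(\hat D_l-D)x'|^2\le C|x|^2|x'|^2/N.
\end{equation}
Summing over at most $Cm$ basis vectors $x$ gives $\E|R\hat D_lx'|^2\le C|x'|^2$. Write $H=R(DR)^j$ and $\hat H=R\hat D_1R\cdots\hat D_jR$. Independence of the blocks gives
\begin{equation}
\label{eq:H}
\E|\hat Hx|^2+\E|\hat H^\top x|^2\le C|Rx|^2,\qquad
\E|x^\top(\hat H-H)x'|^2\le C|Rx|^2|Rx'|^2/N.
\end{equation}
For the second bound, apply \eqref{eq:weak} to each term of
\[
\hat H-H=\sum_{l=1}^jR(DR)^{l-1}(\hat D_l-D)R\hat D_{l+1}R\cdots\hat D_jR.
\]

By \eqref{eq:unb}, each column of $B$ has the form $\E[\one_{Y\le y}Z]$, with $y=m$ for a column that does not vary with $y$. Here $Z$ is a function of one quadruple, and $\E|x^\top Z|^2\le C|x|^2$ by the entrywise bounds preceding \eqref{eq:second} and $a\ge m/K$. Let $\xi(y)$ be the error of the block average. Put $\xi^\sharp=N^{-1}\sum_t\eta_tZ_t$, with independent fair signs $\eta_t$. Symmetrization, followed by L\'evy's maximal inequality after sorting the block by $Y$ \citep[Lemma~6.3 and Proposition~2.3]{ledoux}, gives for every seminorm $\|\cdot\|_*$
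\begin{equation}
\label{eq:levy}
\E\max_y\|\xi(y)\|_*^2\le8\,\E\|\xi^\sharp\|_*^2.
\end{equation}
Also, $\E|x^\top\xi^\sharp|^2\le C|x|^2/N$, and hence $\E|R\xi^\sharp|^2\le C$.

Next, every column of $B$ is a combination, with coefficients bounded by $C$, of at most $2r$ fixed vectors $w_l$ satisfying $|Rw_l|\le C\Lambda$. In design TV, take the single vector $B$ and $\Lambda^2=1+J(\rho)$, using \eqref{eq:J} and $R=(I+RD)(\bA+\ii\lambda)^{-1}$. In design KS, apply $\bA$ to an orthonormal basis of its range and take $\Lambda=1$, using \eqref{eq:V} and $\|R\bA\|\le1+T$.

An entry of $\hat W_j-W_j$ equals
\[
w^\top(\hat H-H)w'+\xi^\top\hat Hw'+w^\top\hat H\xi'+\xi^\top\hat H\xi',
\]
where $w,w'$ are columns of $B$ and $\xi,\xi',\hat H$ are independent. We bound the expected square of the maximum over $y$ of each term. For the first, expand in the $w_l$ and use \eqref{eq:H} to obtain $C\Lambda^4/N$. For the second and third, expand in the $w_l$, condition on $\hat H$, and use \eqref{eq:levy} and \eqref{eq:H} to obtain $C\Lambda^2/N$. For the fourth, apply \eqref{eq:levy} conditionally, first to $\xi$ and then to $\xi'$:
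\[
\E\max_{y,y'}|\xi(y)^\top\hat H\xi'(y')|^2
\le64\,\E|(\xi^\sharp)^\top\hat H(\xi')^\sharp|^2
\le\frac CN\,\E|R(\xi')^\sharp|^2\le\frac CN.
\]
Sum over the boundedly many $j$ and $\lambda$, and apply Markov's inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:match}}

\begin{proof}
Let $U=I+DR=(\bA+\ii\lambda)R$, so that $M=B^\top RU^{-1}B$. Since $U^{-1}=I-D(\bA+\ii\lambda)^{-1}$, every eigenvalue of $U$ has modulus at least $1/(1+T)$. Since $U-I$ has rank at most $4r$, the minimal polynomial of $U$ has degree at most $4r+1$. The same holds for $U'$.

Let $P$ be the product of the two minimal polynomials, scaled so that $P(0)=1$. Its coefficients are bounded by $C$. The polynomial $\pi(s)=\{1-P(s)\}/s$ satisfies both $\pi(U)=U^{-1}$ and $\pi(U')=(U')^{-1}$. Write $\pi(1+s)=\sum_{j=0}^{8r+1}\pi_js^j$, where $|\pi_j|\le C$. Then $M-M'=\sum_j\pi_j(W_j-W_j')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tv}}

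\begin{proof}
For $m$ below any constant $m_0(r,K)$, the result follows from Theorem~\ref{thm:lp}, so assume $m\ge m_0$. Take $N=\lceil C_*m^{1-1/(4r-2)}/\varepsilon^2\rceil$, with $C_*$ chosen below. If $d_{\TV}\ge\varepsilon$, Lemma~\ref{lem:rec} gives $\delta_1\ge\varepsilon/(4K)$ or $\delta_2\ge\varepsilon/(4K)$. We run one test for each possibility and reject if either rejects.

Uniformity on $a$ points can be tested against $\ell^1$ distance $\delta$, with both errors at most $0.01$, from $O(\sqrt a/\delta^2)$ observations \citep{valiant}. Applied to the values $Y'$, this handles $\delta_2$ when $C_*$ is large.

For $\delta_1$, use design TV. Call $(A',B')$ a \emph{null candidate} if $A'$ has rank at most $r-1$, $\|A'-A_0\|\le T\rho$, and $B'$ has upper block zero and lower block $(A')^\top q'$ for some $|q'|\le K_1$. Its function $J'$ satisfies $J'\le K_1^2$ everywhere. Accept if some null candidate has $\max|\hat W_j-W_j'|\le T_1/\sqrt N$. Under stationarity, \eqref{eq:z} and Lemmas~\ref{lem:pilot} and~\ref{lem:var} show that the true pair qualifies with probability at least $0.98$, for a suitable constant $T_1$.

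Now let $\delta_1\ge\varepsilon/(4K)$. The vector $z_0$ differs from $(\kappa m/a)g_0$ by an element of the row space of $p$, and that space contains the rows of $\Gamma$. Since $\sqrt m\,|x|\ge\|x\|_1$, the Euclidean distance from $\sqrt m\,z_0$ to the row space of $A$ is at least $\varepsilon_1=\varepsilon/(4K^2)$. Hence
\begin{equation}
\label{eq:Jalt}
J(\lambda)\ge\varepsilon_1^2/\lambda^2\qquad\text{for all }\lambda>0.
\end{equation}
Suppose that the events of Lemmas~\ref{lem:pilot} and~\ref{lem:var} hold and that the test accepts. By Lemma~\ref{lem:match}, \eqref{eq:J}, and $\rho\sqrt N=\sqrt m$,
\[
|J(l\rho)-J'(l\rho)|\le C\{1+J(\rho)\}/\sqrt m,\qquad1\le l\le4r.
\]
Choose $m_0$ so that $C/\sqrt m\le1/2$. The case $l=1$ gives $J(\rho)\le3K_1^2$, and all the differences are therefore at most $C/\sqrt m$.

List the $r-1$ largest singular values of $A$ and those of $A'$, allowing zeros, as $s_1,\dots,s_{2r-2}$, and put $s_0=0$. Then
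\[
\{J(\lambda)-J'(\lambda)\}\prod_{l=0}^{2r-2}(\lambda^2+s_l^2)
\]
is a polynomial in $\lambda^2$ of degree at most $2r-2$. At $\lambda=\rho,\dots,(2r-1)\rho$, its modulus is at most $Cm^{-1/2}\prod_l(\rho^2+s_l^2)$. By Lagrange interpolation in $\lambda^2/\rho^2$, the same bound holds on $(0,\rho]$ with a larger $C$. Each ratio $(\rho^2+s_l^2)/(\lambda^2+s_l^2)$ is at most $\rho^2/\lambda^2$, so
\begin{equation}
\label{eq:extrap}
|J(\lambda)-J'(\lambda)|\le Cm^{-1/2}(\rho/\lambda)^{4r-2},\qquad0<\lambda\le\rho.
\end{equation}

Take $\lambda=\varepsilon_1/(2K_1)$. By \eqref{eq:Jalt}, $J(\lambda)\ge4K_1^2>J(\rho)$. Since $J$ is decreasing, $\lambda<\rho$. Then \eqref{eq:extrap} yields
\[
3K_1^2\le Cm^{-1/2}\{m/(N\varepsilon^2)\}^{2r-1}\le C\,C_*^{-(2r-1)},
\]
which is false for large $C_*$. The test therefore rejects with probability at least $0.98$. Including the chance of too few quadruples and the error of the first test, both overall errors are below $0.1$.
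\end{proof}

\subsection{Proof of Theorem~\ref{thm:ks}}

\begin{proof}
Use design KS. A \emph{candidate} now consists of a matrix $A'$ of rank at most $r-1$ within $T\rho$ of $A_0$, and matrices $V'(y)$ with the block form in \eqref{eq:V} and norm at most $K_1$. These define $B'(y)$ and $\theta'(y)$ as in \eqref{eq:V}. Select any candidate with $\max\|\hat W_j-W_j'\|\le C/\sqrt N$, where $C$ is the constant of Lemma~\ref{lem:var}, and reject if none exists. With probability at least $0.98$, the true matrices qualify. On that event, Lemma~\ref{lem:match} gives $\|M-M'\|\le C/\sqrt N$ at $\lambda=\rho,\dots,4r\rho$, for every $y$.

Fix $y$. Let $s_l$ run over the nonzero eigenvalues of $\bA$ and $\bA'$, with multiplicity. There are at most $4r-4$. The columns of $B$ and $B'$ lie in the ranges of $\bA$ and $\bA'$, so
\[
M(\lambda)-M'(\lambda)=\sum_l\frac{\pm x_lx_l^\top}{s_l+\ii\lambda},\qquad x_l\in\mathbb R^2.
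\]
By the Cauchy--Binet formula, the determinant is a linear combination of the terms $\{(s_l+\ii\lambda)(s_{l'}+\ii\lambda)\}^{-1}$ with $l<l'$. Hence $\det(M-M')\prod_l(s_l+\ii\lambda)$ is a polynomial in $\lambda$ of degree less than $4r$. At the $4r$ grid points, its modulus is at most $CN^{-1}\prod_l|s_l+\ii\rho|$. Lagrange interpolation gives
\[
|\det\{M(\lambda)-M'(\lambda)\}|\le CN^{-1}(\rho/\lambda)^{4r-4},\qquad0<\lambda\le\rho.
\]

On the other hand, $M(\lambda)-V^\top\bA V=-\ii\lambda V^\top\bA(\bA+\ii\lambda)^{-1}V$ has norm at most $K_1^2\lambda$, and likewise for $M'$. By \eqref{eq:V}, both singular values of $M-M'$ are at least $|\theta(y)-\theta'(y)|-2K_1^2\lambda$. Therefore
\[
|\theta(y)-\theta'(y)|\le2K_1^2\lambda+CN^{-1/2}(\rho/\lambda)^{2r-2}.
\]
The choice $\lambda=m^{(r-1)/(2r-1)}/\sqrt N\le\rho$ yields
\begin{equation}
\label{eq:theta}
\max_y|\theta(y)-\theta'(y)|\le Cm^{(r-1)/(2r-1)}/\sqrt N.
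\end{equation}

Put $\theta_0(y)=z_0^\top\one_{\le y}=\kappa y/a-g_L^\top\one_{\le y}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, its empirical version $\hat\theta_0$ has uniform error at most $C/\sqrt N$ with probability at least $0.99$. With $s=mg(E)/a$,
\[
\theta(y)-\theta_0(y)=\frac{\kappa}{g(E)}\{G(y)-sy/m\}.
\]
This vanishes under stationarity. In general, taking $y=m$ shows that $|1-s|\le\max_y|G(y)-sy/m|$, and so $\max_y|\theta-\theta_0|\ge d_{\KS}/(2K)$. Reject if $\max_y|\theta'-\hat\theta_0|>\varepsilon/(4K)$. By \eqref{eq:theta}, both errors are below $0.1$ once $N\ge Cm^{(2r-2)/(2r-1)}/\varepsilon^2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:atoms}}

\begin{proof}
Let $f_L$ be the $X$-marginal of $p$, estimated empirically from a separate sample of size $Cm\log m$. By Chernoff's bound, $f_L(u)\le2\hat f_L(u)+1/m$ for all $u\in L$ with probability at least $0.99$. In the remaining data, replace each lifetime $u\in L$ by one of $\lceil2m\hat f_L(u)+1\rceil$ equally likely copies. There are at most $4Km$ copies in all. This preserves $g$, the rank, (C1), and (C2). On the stated event it also gives (C3), because $f\le f_L$ on $L$. Apply the theorems with $4K$ in place of $K$, using a majority vote over a fixed number of repetitions to reduce their errors to $0.05$.
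\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the following known bound \citep{abbe,polyanskiy} and include its short proof.

\begin{Lemma}
\label{lem:perc}
Let a finite multigraph have a root with sign $1$ and independent fair signs $S_i$ at its other vertices. Given these, let each edge $e=\{i,j\}$ carry an independent sign $Z_e$ with mean $t_eS_iS_j$, where $|t_e|<1$ is known. Declare the edges open independently with probabilities $t_e^2$. Then, for any two vertices $i,j$,
\[
\E[\{\E(S_iS_j\mid Z)\}^2]\le\Pr(\text{an open path joins }i\text{ and }j).
\]
\end{Lemma}

\begin{proof}
Fix an edge $e$, let $U$ be the product of its endpoint signs, and condition on the information from all other edges. The conditional mean of $S_iS_j$ given $U$ is affine in $U$, and
\[
\operatorname{Var}\{\E(U\mid Z_e)\}=\frac{t_e^2\operatorname{Var}(U)^2}{\operatorname{Var}(Z_e)}\le t_e^2\operatorname{Var}(U).
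\]
Thus the left side of the claim does not decrease if $Z_e$ is replaced by a report that reveals $U$ with probability $t_e^2$ and nothing otherwise. Make this replacement on each edge in turn. If the revealed edges do not connect $i$ and $j$, then one of their components avoids the root. Flipping its signs shows that the conditional mean of $S_iS_j$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $r=1$, take $X$ uniform on $L$ and independent of $Y$, with $g_0/2\le g\le3g_0/2$. These distributions lie in $\mathcal K_1$, and the data amount to a sample from $g$. The total variation bound is then that of \citet{paninski}, whose alternatives have this form for small $\varepsilon$. The Kolmogorov bound follows by comparing $g_0$ with one step alternative, whose Kullback--Leibler divergence from $g_0$ is $O(\varepsilon^2)$. From now on, let $k=r-1\ge1$, and put
\[
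\nu=\lfloor m/(6r)\rfloor\ge m/(12r),\qquad\sigma=12r^2\varepsilon\le1/4.
\]

\emph{Construction.} Choose disjoint sets $L_1,\dots,L_k\subset L$, each consisting of $\nu$ pairs of lifetimes. Choose disjoint sets $I_1,\dots,I_r$ of entry ages as follows. For $i\le k$, the set $I_i$ consists of $\nu$ pairs inside $E$ and $\nu$ pairs outside $E$. The set $I_r$ consists of $\nu$ pairs outside $E$, with all first members preceding all second members. Let $f_0$ put mass $1/r$ at $a$ and spread mass $1/r$ uniformly over each $L_i$.

Each pair receives a value $S$. Let $\phi_i$ equal $S$ and $-S$ at the first and second members of each pair in $L_i$, and zero elsewhere. Define $\chi_i$ on $I_i$ in the same way. Outside $I_r$, the values $S$ are independent fair signs. On $I_r$ they depend on the problem:
\begin{itemize}
\item for total variation, they are all $0$ under the null and independent fair signs under the alternative;
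\item for Kolmogorov distance, they are all $1$ under the null and all $-1$ under the alternative.
\end{itemize}
Let $\chi_r^0$ be the null value of $\chi_r$, put $\tau=(\sigma/r)(\chi_r^0-\chi_1)$, and define
\begin{equation}
\label{eq:hard}
h(u,v)=\frac{f_0(u)}m\Big[1+\tau(v)+\sigma\sum_{i=1}^k\{\phi_i(u)+\one_{u=a}\}\{\chi_i(v)-\chi_{i+1}(v)\}\Big].
\end{equation}
Summing over $u$ gives $g=m^{-1}\{1+(\sigma/r)(\chi_r^0-\chi_r)\}$. Thus $h$ has total mass one and is stationary under the null. Under the respective alternatives, $d_{\TV}=\sigma\nu/(rm)\ge\varepsilon$ and $d_{\KS}=2\sigma\nu/(rm)\ge\varepsilon$.

\emph{Membership in the model.} Let $x_1,\dots,x_r\in\mathbb R^k$ form a regular simplex with $\sum_lx_l=0$ and $r^{-1}\sum_lx_lx_l^\top=I$. Let $\Phi$ and $\Xi$ have coordinates $\phi_i+\one_{u=a}$ and $(\chi_i-\chi_{i+1})/(1+\tau)$. Then
\[
h(u,v)=\frac1r\sum_{l=1}^rf_0(u)\Big\{1+\frac{x_l^\top\Phi(u)}{2k}\Big\}\cdot\frac{1+\tau(v)}m\{1+2k\sigma x_l^\top\Xi(v)\}.
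\]
Both expressions in braces are positive when $\varepsilon_0$ is small. So $h$ is a mixture of $r$ product distributions.

On $L$, we have $f_0\le6/m$, and the bracket in \eqref{eq:hard} is at most $2$. This gives (C3).

A vector in the column space has the form $f_0\{c+\sum_ic_i(\phi_i+\one_{u=a})\}$. Its $\ell^1$ norm on $L_i$ is $\max(|c|,|c_i|)/r$, and its modulus at $a$ is at most $(|c|+\sum_i|c_i|)/r$. Hence (C1) holds with constant $3$.

A vector in the row space has the form $m^{-1}\{c(1+\tau)+\sum_ic_i(\chi_i-\chi_{i+1})\}$. With $c_0=c\sigma/r$ and $d_i=c_i-c_{i-1}$, it equals
\[
m^{-1}\Big\{c+\sum_{i=1}^kd_i\chi_i+c_0\chi_r^0-c_k\chi_r\Big\}.
\]
Its $\ell^1$ norm on $E$ is at least $|c|/3$ and at least $(2\nu/m)\sum_i|d_i|$. Its total norm is at most $|c|+(6\nu/m)\sum_i|d_i|+(4\nu/m)|c_0|$, and the last term is at most $|c|/3$. Hence (C2) holds with constant $7$.

\emph{Reduction to a graph.} The unobserved mass is $(m-a)/(rm)$, so $\alpha\ge1/2$ is the same for all these distributions. On the observed support, the bracket in \eqref{eq:hard} is $1+\sigma F_1+\sigma F_2$, where
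\[
F_1=(\one_{u=a}-1/r)\chi_1(v)+\chi_r^0(v)/r,\qquad
F_2=\sum_{i=1}^k\phi_i(u)\{\chi_i(v)-\chi_{i+1}(v)\}.
\]
Both functions are bounded by one. We may generate each observation by choosing $l\in\{1,2\}$ with a fair coin and sampling with the bracket $1+2\sigma F_l$. Revealing the coin can only help a test.

Call the coin, together with the pairs containing $u$ and $v$, the \emph{label} of the observation, treating unpaired values as singletons. The distribution of the labels depends on neither the signs nor the hypothesis. Form a graph whose vertices are the pairs and a root with sign $1$. Given its label, an observation is of one of three types.
\begin{itemize}
\item If $l=1$ and $v\in I_1$, the member of the entry pair gives a sign on the edge from that pair to the root.
\item If $l=2$, $u\in L_i$, and $v\in I_i\cup I_{i+1}$, the product of the two member indicators, coded $\pm1$, gives a sign on the edge between the two pairs.
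\item Otherwise, the observation carries no information on the signs or the hypothesis.
\end{itemize}
In the first two cases, the mean of the sign is $t$ times the product of the values $S$ at the two endpoints, for a known $|t|\le2\sigma$. Whatever remains of the observation is independent noise. Edges join only consecutive terms of
\[
\text{root},\ I_1,\ L_1,\ I_2,\ \dots,\ L_k,\ I_r,
\]
so every path from the root to $I_r$ has at least $2r-1$ edges.

There are at most $3r\nu$ vertices besides the root. An observation falls on a specified root edge with probability at most $1/\nu$, and on any other specified edge with probability at most $1/\nu^2$. Open the edges as in Lemma~\ref{lem:perc}, and put $\vartheta=4\sigma^2n/\nu$ and $\zeta=3r\vartheta$. The expected number of ways to realize a specified list of edges by distinct open observations is at most a product with one factor $\vartheta$ per root edge and one factor $\vartheta/\nu$ per other edge. Assume $\zeta\le1/2$.

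\emph{Kolmogorov distance.} Merge $I_r$ into one vertex, whose fair sign $S$ selects the hypothesis. Each edge at this vertex now contributes a factor at most $\vartheta$. The expected number of open self-avoiding paths with $\ell$ edges from the root to it is at most
\[
(3r\nu)^{\ell-1}\vartheta^2(\vartheta/\nu)^{\ell-2}\le\nu\zeta^\ell.
\]
The total variation distance between the null and alternative mixtures is $\E|\E(S\mid\text{data})|$. By Lemma~\ref{lem:perc}, applied given the labels, its square is at most
\begin{equation}
\label{eq:lowKS}
\sum_{\ell\ge2r-1}\nu\zeta^\ell\le2\nu\zeta^{2r-1}.
\end{equation}

\emph{Total variation.} Given the labels, order the observations so that those between $L_k$ and $I_r$ come last. The earlier signs have the same joint distribution under both mixtures. Under the null, the last signs are fair and independent of everything else. The Kullback--Leibler divergence of a sign with mean $x$ from a fair sign is at most $x^2$. By the chain rule, the divergence of the alternative mixture from the null mixture is at most
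\[
\E\sum_{e=\{i,j\}\text{ last}}t_e^2\,\{\E(S_iS_j\mid\text{labels and signs preceding }e)\}^2,
\]
with expectations under the alternative. By Lemma~\ref{lem:perc}, this is at most the expected number of open cycles with a marked edge between $L_k$ and $I_r$. Two parallel edges count as a cycle of length two.

Cycles of length $\ell$ that avoid the root contribute at most $(3r\nu)^\ell(\vartheta/\nu)^\ell=\zeta^\ell$. Cycles through the root contribute at most $\ell\nu\zeta^\ell$. They have $\ell\ge4r-2$, because they also visit $I_r$. The divergence is therefore at most
\begin{equation}
\label{eq:lowTV}
\sum_{\ell\ge2}\zeta^\ell+\nu\sum_{\ell\ge4r-2}\ell\zeta^\ell\le2\zeta^2+8r\nu\zeta^{4r-2}.
\end{equation}

\emph{Conclusion.} Let $\ell_0=2r-1$ for Kolmogorov distance and $\ell_0=4r-2$ for total variation. If $n\le c\,m^{1-1/\ell_0}/\varepsilon^2$, then $\zeta\le C_r\,c\,\nu^{-1/\ell_0}$, where $C_r$ depends only on $r$. For small $c$, \eqref{eq:lowKS}, or \eqref{eq:lowTV} with Pinsker's inequality, places the two mixtures within total variation distance $1/2$. A test with both errors at most $0.1$ would require distance at least $0.8$.
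\end{proof}

\end{document}
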